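# Monte Carlo Scenarios for Credit Portfolios with Few Factors in Almost Linear Total Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the economic capital (EC) of a portfolio of $m$ obligors from $n$ simulated scenarios ordinarily takes order $mn$ operations. We show that this product can be replaced by nearly the sum. Consider a Gaussian-copula portfolio with $r$ factors, idiosyncratic variances bounded away from zero, and constant or uniform losses given default. Exposures, default probabilities, and loadings are otherwise arbitrary. We construct $n$ scenarios, each with exactly the model's distribution, such that the sample average of every square-integrable function has variance within a factor $1\pm\delta$ of its value under independent sampling. Let $M=m+n/\delta$, and round uniform random numbers to $O(\log M)$ digits. All $n$ portfolio losses are then computed in an expected $M(\log M)^{O(r)}$ real-number operations for fixed $r$, and in $M^{1+o(1)}$ operations when $r=o(\log M)$. The factors may also be drawn by importance sampling or prescribed, if their squared norms are $O(\log M)$. Under the usual moment and density conditions, standard EC estimators keep their central limit theorems, with asymptotic variances changed by a factor $1\pm\delta$. We also prove two lower bounds. Fully independent scenarios need nearly quadratic work in an additive circuit model. Under the strong exponential time hypothesis, so do prescribed factor values when $r$ is a large multiple of $\log m$.

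**Key words:** economic capital, portfolio credit risk, computational complexity, maximal correlation.

## 1. Introduction

A bank's *economic capital* (EC) is $\eta=\xi-\mu$, where $\xi$ is a high quantile of its portfolio loss $Y$ and $\mu=E[Y]$. It is commonly estimated by simulating a *portfolio credit risk model* (PCRM). Each scenario draws $r$ systematic factors, decides the fate of each of the $m$ obligors, and adds up their losses. The cost of $n$ scenarios is at least of order $mn$, and both numbers are large.

Research on this problem has mostly sought to reduce $n$, in particular by *importance sampling* (IS); see Glasserman and Li (2005). Li, Kaplan, and Nakayama (2024) compare five EC estimators: simple random sampling (SRS), IS, measure-specific IS (MSIS), IS with a defensive mixture (ISDM), and a double estimator (DE). They prove a central limit theorem (CLT) for each. For i.i.d. sums they also rank the estimators by *work-normalized relative error* (WNRE), charging time proportional to $m$ for each output. This paper asks whether that charge is necessary, and does so for the PCRM with dependent, heterogeneous obligors.

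It is not necessary when there are few factors. The variance of a sample average involves only pairs of scenarios. We let the scenarios share almost all of their arithmetic, while any two of them remain nearly independent and each one has exactly the right distribution. Table 1 summarizes the results.

**Table 1. Operations needed for $n=m$ scenarios of an $m$-obligor Gaussian-copula portfolio. The upper bounds take $\delta$ fixed and assume the conditions of Corollary 1.**

| Setting | Operations | Source |
|---|---|---|
| Independent scenarios, conditional default probabilities bounded away from 0 and 1, any additive circuit | $\Omega(m^2/\log m)$ | Theorem 4(i) |
| Our scenarios, $r$ fixed | $m(\log m)^{O(r)}$ | Corollary 1 |
| Our scenarios, $r=o(\log m)$ | $m^{1+o(1)}$ | Corollary 1 |
| Any dependence, prescribed factors, $r\le C_\gamma\log m$, under the strong exponential time hypothesis | not $O(m^{2-\gamma})$ | Theorem 4(ii) |

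Earlier ways to cut the cost per scenario are of three kinds.

The first kind approximates the loss or targets a particular functional. Bourgey et al. (2020) replace the loss by a polynomial chaos expansion with approximately Gaussian coefficients. Giles and Haji-Ali (2019) subsample the portfolio within a multilevel estimator of a loss probability. For a weighted sum of *independent* fair coins, a tail probability can be approximated in almost linear time (Chen et al. 2026, improving on Feng and Jin 2025).

The second kind skips the obligors that survive (Sak and Hörmann 2012). Its cost per scenario remains proportional to the number of defaults.

The third kind, which is closest to our work, gives the matrix of random inputs a structure that permits fast multiplication. Examples are the fast quasi-Monte Carlo products of Dick et al. (2015) and the Toeplitz Monte Carlo method of Dick et al. (2021). These apply to linear images of identically distributed inputs, and the Toeplitz estimator can have a larger variance than SRS. In a PCRM, the default probability changes with both the obligor and the scenario, so all $mn$ inputs may have different distributions.

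Our main contribution is a fast construction for this doubly heterogeneous setting that has no distributional error and whose variance guarantee covers every square-integrable function. We know of no earlier such method with subquadratic cost, even for one factor. It also multiplies quickly by the transposed loss matrix, which allocates capital to all $m$ obligors at once. The result concerns asymptotic complexity. Its constants are large, and we do not claim a speedup at current portfolio sizes.

Section 2 describes the model, and Section 3 states the main theorem. Section 4 gives the construction and extends it to conditional exponential twisting. Section 5 treats EC estimators, Section 6 gives the lower bounds, and Section 7 concludes. The appendices contain all proofs.

## 2. Mathematical Framework

Given a factor value $z\in\Re^r$, obligor $k$ ends in a state $D_k\in\{1,\dots,K\}$ with distribution $p_k(\cdot\mid z)$. Its loss and the portfolio loss are
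$$T_k=c_k(D_k)+d_k(D_k)\,U_k,\qquad Y=\sum_{k=1}^m T_k. \tag{1}$$
Here $c_k(s)$ and $d_k(s)$ are arbitrary real numbers, each $U_k$ is uniform on $(0,1)$, and $D_1,\dots,D_m,U_1,\dots,U_m$ are independent given $z$. We call $\mathbf X=(D_k,U_k)_{k\le m}$ a *scenario*, and we write $I(\cdot)$ for an indicator. Our structural condition says that each obligor sees the factors through private Gaussian noise.

**Assumption 1.** *There are $\sigma>0$ and probability kernels $\kappa_k$ such that $p_k(s\mid z)=E[\kappa_k(s\mid z+\sigma G)]$, where $G\sim N(0,I_r)$. Both $p_k(\cdot\mid z)$ and $q_k(\cdot\mid z)\equiv E[\kappa_k(\cdot\mid z+\sigma G/\sqrt2)]$ can be evaluated in $O(rK)$ operations.*

In the Gaussian copula, obligor $k$ defaults when $\mathbf a_kz+b_k\epsilon_k>w_k$, where $\epsilon_k\sim N(0,1)$ and $\|\mathbf a_k\|^2+b_k^2=1$. If $\sigma\|\mathbf a_k\|\le b_k$, then $b_k\epsilon_k$ is distributed as $\sigma\mathbf a_kG$ plus an independent normal variable. Assumption 1 therefore holds with $\sigma^2=(1-\rho)/\rho$ whenever all $\|\mathbf a_k\|^2\le\rho<1$. Both kernels are then given by the standard normal distribution function $\Phi$. Nothing is assumed about the exposures, the default probabilities, or the signs of the loadings.

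Several thresholds per obligor give rating migrations, and extra states give histogram distributions for the loss given default (LGD). A common shock $S$, with default when $(\mathbf a_kZ+b_k\epsilon_k)/S>w_k$, is covered by taking $z=(Z,S)$ and loadings $(\mathbf a_k,-w_k)$. In that case $\sigma$ also depends on $\max_k|w_k|$.

We count real arithmetic operations, comparisons, evaluations of elementary functions and $\Phi$, random draws, and operations on array indices at unit cost.

## 3. Generating Many Scenarios at Once

Fix factor values $z_1,\dots,z_n$ and a tolerance $\delta\in(0,1]$. Define
$$J=\max\{2,\lceil\log_2(n/\delta)\rceil\},\qquad \Delta=\max_i\frac{\|z_i\|}{\sigma},\qquad H=\Big(2+\frac{J+\Delta^2}{r}\Big)^{r}. \tag{2}$$
For scenarios $\mathbf X_1,\dots,\mathbf X_n$, let $\mathbf T$ be the $n\times m$ matrix of obligor losses. A computer uses only finitely many digits of a uniform number. For an integer $B\ge1$, let $\mathbf T^{(B)}$ be the matrix obtained by moving each $U_{ik}$ to the midpoint of its dyadic interval of length $2^{-B}$. For constant LGDs, $\mathbf T^{(B)}=\mathbf T$.

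**Theorem 1.** *Under Assumption 1, there is a randomized construction of scenarios $\mathbf X_1,\dots,\mathbf X_n$ with the following properties, where $C$ is an absolute constant.*

*(i) Each $\mathbf X_i$ has exactly the distribution of a scenario with factor value $z_i$.*

*(ii) For all square-integrable $g_1(\mathbf X_1),\dots,g_n(\mathbf X_n)$ and all $i\ne i'$,*
$$\big|\mathrm{Cov}[g_i(\mathbf X_i),g_{i'}(\mathbf X_{i'})]\big|\le\frac\delta n\Big(\mathrm{Var}[g_i(\mathbf X_i)]\,\mathrm{Var}[g_{i'}(\mathbf X_{i'})]\Big)^{1/2}. \tag{3}$$
*Consequently,*
$$(1-\delta)\sum_i\mathrm{Var}[g_i(\mathbf X_i)]\le\mathrm{Var}\Big[\sum_ig_i(\mathbf X_i)\Big]\le(1+\delta)\sum_i\mathrm{Var}[g_i(\mathbf X_i)]. \tag{4}$$

*(iii) A representation of $\mathbf T^{(B)}$ can be generated in*
$$O\big((m+n/\delta)\,B\,(KH)^C\big) \tag{5}$$
*operations. From it, any product $\mathbf T^{(B)}x$ or $y^\top\mathbf T^{(B)}$ can be computed within the same bound.*

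Taking $x=(1,\dots,1)^\top$ gives all $n$ portfolio losses $Y_i$. Taking $y_i=I(Y_i>t)/n$ gives estimates of all $m$ tail contributions $E[T_kI(Y>t)]$.

The factor values may themselves be random, with any joint distribution. We then apply the theorem conditionally on them. By (i), the variance of the conditional mean of $\sum_ig(z_i,\mathbf X_i)$ is the same as in ordinary simulation. By (4), the mean of its conditional variance changes by a factor in $[1-\delta,1+\delta]$. The total variance therefore changes by at most that factor, so any gain from IS or stratification of the factors is retained.

**Corollary 1.** *Let Assumption 1 hold and put $M=m+n/\delta$. Suppose that $K$ is fixed and that $r$, $B$, and $\Delta^2$ are $O(\log M)$. Then (5) is at most $M(\log M)^{O(r)}$, and it is $M^{1+o(1)}$ if $r=o(\log M)$. The same bounds hold in expectation if the condition on $\Delta$ is replaced by the following: $\sigma$ is bounded away from zero, and $z_i\sim N(\nu_i,I_r)$ with $\max_i\|\nu_i\|^2=O(\log M)$.*

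Appendix C proves both results from the ingredients in the next section.

## 4. The Construction

### 4.1. A Shared Table of Random Numbers

We first build an array whose entries all have the same distribution. Let $N\ge8$ be a power of 2, and let $\oplus$ denote bitwise exclusive-or. Let $\mathcal A$ be a finite set of *labels*, with positive probabilities $\varpi(\cdot)$ that are multiples of $1/N$. Draw the following independently:

- a uniformly random arrangement $\lambda(0),\dots,\lambda(N-1)$ in which each label $a$ occurs exactly $N\varpi(a)$ times;
- infinite strings $W(0),\dots,W(N-1)$ of fair bits;
- for each obligor $k$, an offset $o_k$ uniform on $\{0,\dots,N-1\}$ and an infinite string $W'_k$ of fair bits.

For $0\le i<N$, give entry $(i,k)$ the label $\Lambda_{ik}=\lambda(i\oplus o_k)$. Let $U_{ik}$ be the number with binary digits $W(i\oplus o_k)\oplus W'_k$. Only the first $B$ digits are ever generated.

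**Lemma 1.** *Each row $(\Lambda_{ik},U_{ik})_{k\le m}$ has i.i.d. entries with distribution $\varpi\otimes\mathrm{Unif}(0,1)$. Square-integrable functions of two different rows have correlation at most $3|\mathcal A|^2/N$ in absolute value.*

The bound does not depend on $m$. Reading every row from shifts of one table follows Dick et al. (2021), and the masks $W'_k$ are a digital form of the shift of Cranley and Patterson (1976). The exact label counts and the masks both matter. With an unmasked i.i.d. table, the table's sampling error would be shared by all obligors and would accumulate in their sum. Appendix A proves the lemma by a tensor-product argument in the style of Witsenhausen (1975).

### 4.2. Separating Scenarios from Obligors

A *mixture representation of size $R$* consists of weights $v_{i\ell}\ge0$ and probability vectors $q_{k\ell}$, for $1\le\ell\le R$, such that for all $i$, $k$, and $s$,
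$$\sum_\ell v_{i\ell}\ge1-2^{-J},\qquad \sum_\ell v_{i\ell}\,q_{k\ell}(s)\le p_k(s\mid z_i). \tag{6}$$
The weights depend only on the scenario, and the components only on the obligor. Separated expansions also drive the fast Gauss transform (Greengard and Strain 1991), which evaluates sums of Gaussian kernels. Sampling requires in addition that the terms be nonnegative and that the error be one-sided.

**Lemma 2.** *Under Assumption 1, a mixture representation of size $H^{O(1)}$ can be computed in $(m+n)KH^{O(1)}$ operations.*

The proof (Appendix B) splits each obligor's private noise into two halves and moves one half onto a lattice. It uses the fact, familiar from lattice cryptography (Regev 2009), that a sufficiently fine discrete Gaussian plus a continuous one has a nearly Gaussian density. A cubic grid would lose a factor of about $r^{r/2}$. We avoid that loss with a rank-one lattice built one component at a time, as in Sloan and Reztsov (2002).

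### 4.3. Assembling the Scenarios

The next theorem needs no Gaussian structure.

**Theorem 2.** *Consider any model (1) with a given mixture representation of size $R$. There are scenarios satisfying parts (i) and (ii) of Theorem 1, and their construction does not depend on the values $c_k(s),d_k(s)$. Part (iii) holds with (5) replaced by $(m+n/\delta)B(RKJ)^{O(1)}$ operations and $m(RKJ)^{O(1)}$ evaluations of vectors $p_k(\cdot\mid z_i)$.*

We outline the proof, which is in Appendix C. A label is a pair of tokens with dyadic probabilities, in the spirit of Knuth and Yao (1976). The scenario translates the first token into a component $\ell$. The obligor translates the second token into a state drawn from $q_{k\ell}$. There are few labels and components, and each combination of them contributes one fast convolution. The probability left over is assigned to a special label. That label is so rare that its entries can be simulated one by one, which makes the distribution exact.

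### 4.4. Conditional Exponential Twisting

Glasserman and Li (2005) also twist the default indicators given the factors. In the Gaussian copula, write $\dot p_k(z)=\Phi((\mathbf a_kz-w_k)/b_k)$. For constants $\bar c_k\in[0,1]$, such as rescaled mean LGDs, the twisted default probability is
$$\frac{\dot p_k(z)e^{\theta\bar c_k}}{M_k(z,\theta)},\qquad\text{where }M_k(z,\theta)=1-\dot p_k(z)+\dot p_k(z)e^{\theta\bar c_k}. \tag{7}$$
The conditional likelihood ratio is $\exp\big(\sum_k\ln M_k(z,\theta)-\theta\sum_k\bar c_kI(k\text{ defaults})\big)$.

**Proposition 1.** *Fix $r$ and $\rho<1$, and suppose that all $\|\mathbf a_k\|^2\le\rho$. Let scenario $i$ use (7) with given $(z_i,\theta_i)$, leaving the $U_k$ untwisted. Suppose that all $\|z_i\|$, $|\theta_i|$, and $|w_k|$ are at most $\Gamma$, where $\Gamma\ge2$. Then the conclusions of Theorem 1 hold with (5) replaced by $M(B\Gamma\log_2 M)^{O(1)}$, where $M=m+n/\delta$ and the exponent depends on $r$ and $\rho$. All $n$ likelihood ratios can be computed to relative error $2^{-B}$ within the same bound.*

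Appendix D proves this by extracting a mixture representation from a Taylor series.

## 5. Estimating Economic Capital

Let $F$ be the distribution function of $Y$, let $\xi=F^{-1}(p)$, and let $\eta=\xi-\mu$. A *sample* consists of i.i.d. batches of $n$ scenarios. Within a batch, the parameters $z_i$, or $(z_i,\theta_i)$, are i.i.d. from the original or an IS distribution, and the scenarios come from Theorem 1 or Proposition 1. Let $L\ge0$ be the likelihood ratio of a scenario together with its parameter, so that $E[Lg(Y)]=\int g\,dF$. SRS has $L\equiv1$. A sample with $n'$ scenarios in all gives
$$\widehat F(y)=1-\frac1{n'}\sum_iL_iI(Y_i>y),\qquad\widehat\xi=\widehat F^{-1}(p),\qquad\widehat\mu=\frac1{n'}\sum_iL_iY_i .$$

Each of the five estimators $\widehat\eta$ of Li et al. (2024) uses one sample, or two independent samples in fixed proportions. It subtracts a fixed weighted average of their mean estimators from a fixed weighted average of their quantile estimators. Let $\zeta^2$ denote its asymptotic variance when all scenarios are independent.

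**Theorem 3.** *Suppose that $F$ has a derivative $f(\xi)>0$ at $\xi$. For each sample used to estimate $\xi$, suppose that $E[L^2I(Y>y_0)]<\infty$ for some $y_0<\xi$. For each sample used to estimate $\mu$, suppose that $E[L^2Y^2]<\infty$. Fix the batch size, and let the total number $n_{\rm tot}$ of scenarios tend to infinity. Then each of the SRS, IS, MSIS, ISDM, and DE estimators satisfies*
$$\sqrt{n_{\rm tot}}\,(\widehat\eta-\eta)\Rightarrow N(0,\zeta_*^2),\qquad\text{where }(1-\delta)\zeta^2\le\zeta_*^2\le(1+\delta)\zeta^2 .$$

The proof is in Appendix E. As usual, the CLT refers to unrounded uniforms. Rounding moves each loss, and hence $\widehat\xi$, by at most $2^{-B}\sum_k\max_s|d_k(s)|$.

For a single sample, the WNRE equals $\zeta/|\eta|$ times the square root of the expected work per output. Take batches of size $n=m$, fix $\delta$, and assume the conditions of Corollary 1 with $r=o(\log m)$. When IS acts on the factors, the work per output falls from at least $m$ to $m^{o(1)}$. The WNRE therefore falls by a factor of at least $m^{1/2-o(1)}$. The same holds for the two-sample estimators, since it holds for each sample.

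## 6. Lower Bounds

Theorem 1 gives up full independence and limits the number of factors. We now show that both restrictions have a cause.

An *additive circuit* for a matrix $\mathbf T$ is a sequence of additions, subtractions, and halvings that starts from $x_1,\dots,x_m$ and produces all coordinates of $\mathbf Tx$ for every $x$. When $\mathbf T$ is a matrix of default indicators, the multiplication in Theorem 1 can be carried out by such a circuit of size (5); see Appendix C.

The randomized *strong exponential time hypothesis* (SETH) asserts that for every $\varepsilon>0$ there is a $k$ such that no randomized algorithm solves $k$-SAT on $t$ variables in time $O(2^{(1-\varepsilon)t})$.

**Theorem 4.** *Let $n=m$, and let each obligor lose one unit on default and nothing otherwise.*

*(i) Suppose that the scenarios are independent given the factor values, and that all conditional default probabilities lie in $[p_0,1-p_0]$ for a fixed $p_0>0$. There is a $c>0$ such that, with probability tending to 1, every additive circuit for $\mathbf T$ has at least $cm^2/\ln m$ steps.*

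*(ii) Assume randomized SETH, and fix $\gamma>0$ and $\rho\in(0,1)$. There is a $C_\gamma$, depending on $\gamma$ and $\rho$, such that no randomized word-RAM algorithm performs the following task in time $O(m^{2-\gamma})$. The input is a Gaussian-copula portfolio with $r\le C_\gamma\ln m$ and all $\|\mathbf a_k\|^2\le\rho$, together with factor values satisfying $\|z_i\|^2\le C_\gamma\ln m$. The output is $Y_1,\dots,Y_m$, with any dependence, such that each $Y_i$ is within total variation distance $1/4$ of the loss distribution given $z_i$.*

Part (i) is a counting argument. Part (ii) rests on Rubinstein (2018) and follows the pattern of lower bounds for kernel summation (Aggarwal and Alman 2022). Together with Corollary 1, it identifies $\log m$ as the critical order for the number of factors when their values are prescribed. The proofs are in Appendix F.

## 7. Concluding Remarks

For credit portfolios with few factors and nondegenerate idiosyncratic risk, the numbers of obligors and scenarios enter the cost of simulation almost additively. The saving introduces no bias beyond the rounding of uniforms, and it combines with variance reduction applied to the factors or, for fixed $r$, to the default indicators.

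Three questions remain open. The exponent $C$ in (5) has not been optimized, and a practical method would need a much smaller overhead. Our LGDs are finite mixtures of atoms and uniform distributions, which excludes the twisted LGDs of Li et al. (2024). Finally, Theorem 4(ii) concerns prescribed factor values. It does not rule out a fast method for many factors that chooses its own dependent Gaussian factor values.

## References

Aggarwal A, Alman J (2022) Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. *Proc. 37th Computational Complexity Conference*.

Bourgey F, Gobet E, Rey C (2020) Metamodel of a large credit risk portfolio in the Gaussian copula model. *SIAM J. Financial Mathematics* 11(4):1098–1136.

Chen L, Ma B, Mao Y, Zhang G (2026) Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067. See also arXiv:2612.19605.

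Cranley R, Patterson TNL (1976) Randomization of number theoretic methods for multiple integration. *SIAM J. Numerical Analysis* 13(6):904–914.

Dick J, Goda T, Murata H (2021) Toeplitz Monte Carlo. *Statistics and Computing* 31:1.

Dick J, Kuo FY, Le Gia QT, Schwab C (2015) Fast QMC matrix-vector multiplication. *SIAM J. Scientific Computing* 37(3):A1436–A1450.

Feng W, Jin C (2025) Approximately counting knapsack solutions in subquadratic time. *Proc. ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2410.22267.

Ghosh JK (1971) A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics* 42:1957–1961.

Giles MB, Haji-Ali AL (2019) Sub-sampling and other considerations for efficient risk estimation in large portfolios. arXiv:1912.05484.

Glasserman P, Li J (2005) Importance sampling for portfolio credit risk. *Management Science* 51(11):1643–1656.

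Greengard L, Strain J (1991) The fast Gauss transform. *SIAM J. Scientific and Statistical Computing* 12(1):79–94.

Knuth DE, Yao AC (1976) The complexity of nonuniform random number generation. *Algorithms and Complexity*, 357–428 (Academic Press).

Li Y, Kaplan ZT, Nakayama MK (2024) Monte Carlo methods for economic capital. *INFORMS Journal on Computing*. doi:10.1287/ijoc.2021.0261.

Regev O (2009) On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56(6):34.

Rubinstein A (2018) Hardness of approximate nearest neighbor search. *Proc. 50th ACM Symposium on Theory of Computing*, 1260–1268.

Sak H, Hörmann W (2012) Fast simulations in credit risk. *Quantitative Finance* 12(10):1557–1569.

Sloan IH, Reztsov AV (2002) Component-by-component construction of good lattice rules. *Mathematics of Computation* 71:263–273.

Witsenhausen HS (1975) On sequences of pairs of dependent random variables. *SIAM J. Applied Mathematics* 28(1):100–113.

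# Appendices

## A: Proof of Lemma 1

Condition on the tables $(\lambda,W)$. The columns are then i.i.d. In any row, the label has distribution $\varpi$ because $o_k$ is uniform and the label counts are exact. The mask makes $U_{ik}$ uniform and independent of the label. This proves the first assertion, even conditionally on the tables.

Fix rows $i\ne i'$, and write $t'=t\oplus i\oplus i'$. The sets $\{t,t'\}$ partition the table positions into $N/2$ pairs. On $\mathcal H=L^2(\varpi\otimes\mathrm{Unif}(0,1))$, define a random operator $Q$ by
$$\langle g,Qg'\rangle=E\big[g(\Lambda_{ik},U_{ik})\,g'(\Lambda_{i'k},U_{i'k})\mid\lambda,W\big].$$
Both conditional marginals are exact. Hence $\|Q\|\le1$, and both $Q$ and its adjoint fix the constants.

Let $e_0=1,e_1,\dots,e_{|\mathcal A|-1}$ be a real orthonormal basis of $L^2(\varpi)$. Let $\chi$ range over the Walsh functions, that is, the products of finitely many of the signs $(-1)^{\text{digit}}$. The functions $e_u\otimes\chi$ form an orthonormal basis of $\mathcal H$. Averaging over the mask shows that matrix entries of $Q$ with $\chi\neq\chi'$ vanish. The remaining entries are
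$$Q_\chi(u,u')=\frac1N\sum_{\{t,t'\}}\big(x_ty_{t'}+x_{t'}y_t\big)\,\chi(W(t))\,\chi(W(t')), \tag{8}$$
where $x_t=e_u(\lambda(t))$ and $y_t=e_{u'}(\lambda(t))$. For $\chi\equiv1$ we split off the constants and keep only $u,u'\ge1$. Thus $\mathcal H$ is the orthogonal sum of the constants and nonrandom subspaces $\mathcal H_\chi$ of dimension at most $|\mathcal A|$, and $Q$ acts on $\mathcal H_\chi$ as $Q_\chi$. We claim that
$$\|E[Q_\chi]\|\le\frac1{N-1},\qquad E\big[\|Q_\chi\|^2\big]\le\frac{3|\mathcal A|^2}N. \tag{9}$$

The label counts give $\sum_tx_t^2=\sum_ty_t^2=N$, so $E[x_t^2y_{t'}^2]\le N/(N-1)$. In the expansion of $E[Q_\chi(u,u')^2]$, the terms that use the same pair twice therefore contribute at most
$$\frac1{N^2}\cdot\frac N2\cdot\frac{4N}{N-1}=\frac2{N-1}.$$

If $\chi\not\equiv1$, the signs in (8) are fair, independent across pairs, and independent of $\lambda$. Then $E[Q_\chi]=0$, and terms from different pairs have mean zero.

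If $\chi\equiv1$, then $\sum_tx_t=\sum_ty_t=0$ and $\sum_tx_ty_t=NI(u=u')$. It follows that $E[Q_\chi]$ is $-1/(N-1)$ times the identity. Inclusion-exclusion gives
$$\sum_{t_1,\dots,t_4\text{ distinct}}x_{t_1}y_{t_2}x_{t_3}y_{t_4}=\sum_t x_t^2\sum_t y_t^2+2\Big(\sum_t x_ty_t\Big)^2-6\sum_t x_t^2y_t^2\le3N^2 .$$
Different pairs give $N(N-2)$ monomials of this form in the square of (8). Since $\lambda$ is a uniformly random arrangement, they contribute at most
$$\frac{N(N-2)}{N^2}\cdot\frac{3N^2}{N(N-1)(N-2)(N-3)}=\frac3{(N-1)(N-3)}.$$

For $N\ge8$, the two contributions sum to at most $3/N$. Bounding the operator norm by the Frobenius norm proves (9).

Now let $g,g'\in\mathcal H^{\otimes m}$ have mean zero. Their covariance on the two rows is $E\langle g,Q^{\otimes m}g'\rangle$. Decompose $\mathcal H^{\otimes m}$ into tensor products of the subspaces above. These blocks are nonrandom, mutually orthogonal, and invariant under $Q^{\otimes m}$. Neither function has a component in the block of constants.

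On a block with exactly one nonconstant factor, $E[Q^{\otimes m}]$ has norm at most $1/(N-1)$. On a block with at least two nonconstant factors, say $\mathcal H_\chi$ and $\mathcal H_{\chi'}$, all other factors of $Q^{\otimes m}$ are contractions. The norm is then at most $E[\|Q_\chi\|\|Q_{\chi'}\|]\le3|\mathcal A|^2/N$, by (9) and the Cauchy-Schwarz inequality. Summing over blocks and applying Cauchy-Schwarz again bounds the absolute covariance by $(3|\mathcal A|^2/N)\|g\|\|g'\|$. $\square$

## B: Proof of Lemma 2

Rescale the factors so that $\sigma=1$. Let $\varphi_\tau$ be the $N(0,\tau I_r)$ density, and put $\varepsilon_0=e^{-J-2}$.

*The lattice.* Since $\sum_{j\in\mathbb Z}e^{-j^2}<1.8$, fewer than $(1.8e)^r<5^r$ vectors $u\in\mathbb Z^r$ satisfy $\|u\|^2\le r$. Choose a prime $P\in(5^r,2\cdot5^r]$. Choose residues $g_1,\dots,g_r$ in turn so that $g\cdot u\not\equiv0\pmod P$ for every nonzero such $u$. This is possible because a vector whose last nonzero coordinate is the $j$th excludes exactly one value of $g_j$. The search takes $2^{O(r)}$ operations.

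Define $h>0$ by $\pi^2/(2h^2)=2+(J+2)/r$, and let $\mathcal L=h(\mathbb Z^r+\mathbb Zg/P)$. This lattice has covolume $V=h^r/P$. Its dual is $h^{-1}\{u\in\mathbb Z^r:g\cdot u\equiv0\pmod P\}$, in which every nonzero $u$ has $\|u\|^2>r$. For all $\tau\ge1/4$ and $x\in\Re^r$, Poisson summation gives
$$\Big|V\sum_{y\in\mathcal L}\varphi_\tau(y-x)-1\Big|\le\sum_{u\in\mathbb Z^r:\ \|u\|^2>r}e^{-\pi^2\|u\|^2/(2h^2)}\le e^{-r-J-2}\,1.8^r\le\varepsilon_0. \tag{10}$$

*The representation.* Put $t_0=(2J+r+6)^{1/2}$. Let $y_1,\dots,y_R$ be the points of $\mathcal L$ with norm at most $\Delta+t_0$. Set
$$v_{i\ell}=(1-\varepsilon_0)V\varphi_{1/2}(y_\ell-z_i),\qquad q_{k\ell}=q_k(\cdot\mid y_\ell).$$
Completing the square gives
$$\varphi_{1/2}(y-z)\,\varphi_{1/2}(x-y)=\varphi_1(x-z)\,\varphi_{1/4}\big(y-(x+z)/2\big).$$
By (10), $\sum_\ell v_{i\ell}\varphi_{1/2}(x-y_\ell)\le\varphi_1(x-z_i)$ for every $x$. Multiplying by $\kappa_k(s\mid x)$ and integrating over $x$ proves the second inequality in (6).

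An omitted lattice point $y$ has $\|y-z_i\|>t_0$, so
$$\varphi_{1/2}(y-z_i)\le2^{r/2}e^{-t_0^2/2}\varphi_1(y-z_i)\le(\varepsilon_0/e)\,\varphi_1(y-z_i).$$
Applying (10) with $\tau=1/2$ and $\tau=1$ gives $\sum_\ell v_{i\ell}\ge(1-\varepsilon_0)(1-2\varepsilon_0)\ge1-2^{-J}$. This is the first inequality in (6).

*The size.* The lattice is a union of $P$ translates of $h\mathbb Z^r$. Put $s_0=(\Delta+t_0)/h$. Comparing volumes shows that each translate has at most $[2\pi e(s_0/\sqrt r+1/2)^2]^{r/2}$ points in our ball. Since $s_0/\sqrt r=O(1+(J+\Delta^2)/r)$, we get $R\le H^{O(1)}$.

The points can be listed one coordinate at a time. In units of $h$, every partial vector of norm at most $s_0$ extends to a point of its translate of norm at most $s_0+\sqrt r/2$. The search therefore visits $H^{O(1)}$ partial vectors. Evaluating all weights and components takes $O((m+n)RrK)$ further operations, and $r\le H$. $\square$

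## C: Proofs of Theorem 2, Theorem 1, and Corollary 1

**Proof of Theorem 2.** By adding zero weights and states of probability zero, we may assume that $R$ and $K$ are powers of 2.

*Tokens.* An $R$-token is a pair $\alpha=(j,t)$ with $1\le j<J$ and $1\le t\le2R$. It has *level* $j$ and *mass* $2^{-j}/(2R)$. Let $v\in[0,\infty)^R$ have sum at least $1-2^{-J}$. We claim that all tokens can be assigned to indices so that the mass assigned to each index $\ell$ is at most $v_\ell$.

Assign the levels in increasing order. Before level $j$, the unused capacity is at least $2^{1-j}-2^{-J}\ge\frac32\,2^{-j}$, which is the mass of $3R$ tokens of that level. Rounding each of the $R$ capacities down to a whole number of tokens loses less than $R$ tokens. All $2R$ tokens therefore fit. This proves the claim, and the assignment takes $O(RJ)$ operations.

Applying the claim to $(v_{i\ell})_\ell$ gives a map $f_i$ from $R$-tokens to components. Applying it to $q_{k\ell}$ gives a map $h_{k\ell}$ from $K$-tokens to states.

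*Labels.* The ordinary labels are the pairs $(\alpha,\beta)$ of an $R$-token and a $K$-token whose levels sum to at most $J$. The probability of such a label is the product of the two masses. One more label, $*$, receives the remaining probability,
$$\varpi(*)=1-\sum_{j,j'\ge1:\ j+j'\le J}2^{-j-j'}=(J+1)2^{-J}.$$
Then $|\mathcal A|\le A\equiv2RKJ^2$. Let $N$ be the least power of 2 that is at least $3A^22^J$. All label probabilities are multiples of $1/(4RK2^J)$, and hence of $1/N$. Also $n<N=O(A^2n/\delta)$. We use rows $1,\dots,n$ of the array in Section 4.1.

*States.* If $\Lambda_{ik}=(\alpha,\beta)$, set $D_{ik}=h_{k,f_i(\alpha)}(\beta)$. Let $p'_{ik}(s)$ be the total probability of the ordinary labels that produce state $s$. By the token bounds and (6),
$$p'_{ik}(s)\le\sum_\alpha\mathrm{mass}(\alpha)\,q_{k,f_i(\alpha)}(s)\le\sum_\ell v_{i\ell}\,q_{k\ell}(s)\le p_k(s\mid z_i).$$
Since $\sum_sp'_{ik}(s)=1-\varpi(*)$, the vector $[p_k(\cdot\mid z_i)-p'_{ik}]/\varpi(*)$ is a probability vector. If $\Lambda_{ik}=*$, draw $D_{ik}$ from it using fresh randomness. Then $D_{ik}$ has distribution $p_k(\cdot\mid z_i)$, and the first assertion of Lemma 1 gives part (i).

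The fresh draws are independent across rows. Averaging over them turns $g_i(\mathbf X_i)$ into a function of row $i$ of the array. This leaves covariances between different rows unchanged and does not increase variances. Lemma 1 now gives (3), because $3A^2/N\le2^{-J}\le\delta/n$. If $s_i$ is the standard deviation of $g_i(\mathbf X_i)$, then $\sum_{i\ne i'}s_is_{i'}\le n\sum_is_i^2$, and (4) follows.

*Generation cost.* The tables, offsets, masks, and token maps take $O((N+m)B+nRJ+mRKJ)$ operations. The table has $N\varpi(*)=O(A^2J)$ positions $t$ with $\lambda(t)=*$. The starred entries of column $k$ lie in the corresponding rows $t\oplus o_k$. Thus all $O(mA^2J)$ starred entries can be listed. Each is generated and stored with $O(A+B)$ operations and one evaluation of $p_k(\cdot\mid z_i)$.

*Multiplication cost.* For $j\ge1$, let $\chi_j(t)$ and $\chi'_{jk}$ be $(-1)$ raised to the $j$th bit of $W(t)$ and $W'_k$, respectively. Put $\chi_0\equiv1$. The rounded value of $U_{ik}$ is
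$$\frac12-\sum_{j=1}^B2^{-j-1}\chi_j(i\oplus o_k)\,\chi'_{jk}.$$
Define $\psi_{0k}(s)=c_k(s)+d_k(s)/2$, and $\psi_{jk}(s)=-2^{-j-1}\chi'_{jk}d_k(s)$ for $j\ge1$. The expression
$$\sum_{(\alpha,\beta)}\sum_{\ell=1}^R\sum_{j=0}^B I(f_i(\alpha)=\ell)\,\Big[I\big(\lambda(i\oplus o_k)=(\alpha,\beta)\big)\,\chi_j(i\oplus o_k)\Big]\,\psi_{jk}(h_{k\ell}(\beta)) \tag{11}$$
equals $T^{(B)}_{ik}$ at ordinary entries and zero at starred entries.

Each of the $O(ARB)$ terms of (11) has the form $u(i)\,\phi(i\oplus o_k)\,u'(k)$. To multiply such a matrix by $x$, first form $\tilde x(t)=\sum_{k:o_k=t}u'(k)x_k$. Next compute $\sum_t\phi(i\oplus t)\tilde x(t)$ for all $i$ with three fast Walsh-Hadamard transforms. Finally multiply by $u(i)$. This takes $O(m+N\log N)$ operations. For the transposed product, convolve $\phi$ with $(y_iu(i))_i$, read the result at $o_k$, and multiply by $u'(k)$. The starred entries are added directly. These bounds prove part (iii). $\square$

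For a matrix of default indicators, only $j=0$ contributes to (11), and $u,\phi,u'$ take values in $\{0,1\}$. The transform of $\phi$ has integer entries of size at most $N$. Multiplying by such an entry, or dividing by $N$, takes $O(\log N)$ additions, subtractions, or halvings. This gives the circuit mentioned in Section 6.

**Proof of Theorem 1.** Combine Lemma 2 with Theorem 2, noting that $J\le H$ and $r\le H$. $\square$

**Proof of Corollary 1.** We have $\ln H\le r\ln(2+O(\log M)/r)$. This is $O(r\log\log M)$, and it is $o(\log M)$ when $r=o(\log M)$. For Gaussian factors, the identity $E[e^{\|G\|^2/4}]=2^{r/2}$ and a union bound give
$$P\Big(\max_i\|z_i-\nu_i\|^2>4(\ln n+r+t)\Big)\le e^{-t},\qquad t\ge0 .$$
The $L^{Cr}$ norm of $J+\Delta^2$ is therefore $O(\log M)$. Minkowski's inequality gives $E[H^C]\le(2+O(\log M)/r)^{Cr}$, and the same bounds follow. $\square$

## D: Proof of Proposition 1

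Let $\varphi$ be the standard normal density. For real $t$ and complex $u$,
$$|\Phi(t+u)-\Phi(t)|\le|u|\,\varphi(t)\,e^{|tu|+|u|^2/2},\qquad\varphi(t)\le(1+|t|)\,\Phi(-|t|).$$
On $[-\Gamma,\Gamma]^{r+1}$, the arguments $t=(\mathbf a_kz-w_k)/b_k$ are $O(\Gamma)$. Hence there is an $h=\Omega(1/\Gamma)$ with the following property. On the complex polydisc of radius $h$ about any real $(z,\theta)$ in this cube, both $1-\dot p_k$ and $\dot p_ke^{\theta\bar c_k}$ stay within relative distance $1/3$ of their values at the center. So does their sum $M_k$. Both twisted state probabilities are therefore holomorphic there, with modulus at most twice their central values.

Cover the cube by $\Gamma^{O(1)}$ cells of half-side $h/(8(r+1))$. In a cell, use coordinates $u\in[-1,1]^{r+1}$, and write the vector of twisted state probabilities of obligor $k$ as $\sum_\alpha u^\alpha p_{k\alpha}$, where $\alpha$ is now a multi-index. Cauchy's estimate gives
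$$|p_{k\alpha}(s)|\le\tau_\alpha\,p_{k0}(s),\qquad\text{where }\tau_\alpha=2\,(8(r+1))^{-|\alpha|}.$$
For $\alpha\ne0$, the entries of $p_{k\alpha}$ sum to zero, so $p_{k0}\pm p_{k\alpha}/\tau_\alpha$ are probability vectors. At most $(r+1)^j$ multi-indices have $|\alpha|=j$. Hence $\sum_{\alpha\ne0}\tau_\alpha\le2/7$ and $\sum_{|\alpha|>J}\tau_\alpha\le2^{-J}$. The Taylor series can be rewritten as the convex combination
$$\Big(1-\sum_{\alpha\ne0}\tau_\alpha\Big)p_{k0}+\sum_{\alpha\ne0}\sum_\pm\tau_\alpha\,\frac{1\pm u^\alpha}2\,\Big(p_{k0}\pm\frac{p_{k\alpha}}{\tau_\alpha}\Big),$$
whose weights do not depend on $k$.

Drop the terms with $|\alpha|>J$, and give each scenario zero weight on the components of all cells except its own. This yields (6) with $R=(\Gamma J)^{O(1)}$. The coefficients are computed by power-series arithmetic, since the derivatives of $\Phi$ are Hermite polynomials times $\varphi$. Theorem 2 now applies.

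The sums $\sum_k\bar c_kI(k\text{ defaults})$ form one more matrix-vector product with the same states. On each polydisc, $\ln M_k$ differs from its central value by less than 1. Truncating the Taylor series of $\sum_k\ln M_k$ at degree $O(B+\log m)$ therefore gives error at most $2^{-B-1}$ on the cell. We add the coefficients over $k$ once per cell and evaluate one polynomial per scenario. This gives the likelihood ratios to the stated accuracy. $\square$

## E: Proof of Theorem 3

We use Lemma 1 of Ghosh (1971). It states that $V_j-V'_j\to0$ in probability if $V'_j$ is tight and, for all real $u$ and all $\varepsilon>0$,
$$P(V_j\le u,\ V'_j\ge u+\varepsilon)\to0\quad\text{and}\quad P(V_j\ge u+\varepsilon,\ V'_j\le u)\to0 .$$

Consider a sample of size $n'$ that is used to estimate $\xi$. By Theorem 1(i), $\widehat F$ is unbiased. By (4) and the conditioning argument following Theorem 1, every sample average has variance within a factor $1\pm\delta$ of its variance under independent sampling. In particular,
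$$V'=\sqrt{n'}\,[p-\widehat F(\xi)]/f(\xi)$$
has mean zero and bounded variance, so it is tight.

For fixed $u$, put
$$Z(u)=\sqrt{n'}\,\big[\widehat F(\xi+u/\sqrt{n'})-\widehat F(\xi)\big]/f(\xi).$$
Its mean tends to $u$. Its variance is at most $(1+\delta)E[L^2I(|Y-\xi|\le|u|/\sqrt{n'})]/f^2(\xi)$. This tends to zero by dominated convergence, because continuity of $F$ at $\xi$ gives $LI(Y=\xi)=0$ almost surely. Thus $Z(u)\to u$ in probability.

Let $V=\sqrt{n'}(\widehat\xi-\xi)$. Since $\widehat F$ is nondecreasing and right-continuous, $V\le u$ if and only if $V'\le Z(u)$. Using this equivalence at $u$ and at $u+\varepsilon/2$ verifies Ghosh's two conditions. Hence
$$\widehat\xi-\xi=\frac1{n'}\sum_i\frac{L_iI(Y_i>\xi)-(1-p)}{f(\xi)}+o_P(1/\sqrt{n'}).$$

Up to $o_P(1/\sqrt{n_{\rm tot}})$, the error $\widehat\eta-\eta$ is therefore a sum of one or two independent sample averages of centered square-integrable functions. These functions are the same as under independent sampling. The ordinary CLT applies to their i.i.d. batch sums, and the variance of each batch sum is within a factor $1\pm\delta$ of its value under independence. $\square$

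## F: Proof of Theorem 4

*Part (i).* A circuit with at most $t$ steps can be padded to have exactly $t$. Each step has at most $3(m+t)^2$ choices, and the outputs can be designated in at most $(m+t)^m$ ways. For $t=\lfloor cm^2/\ln m\rfloor$, such circuits compute at most $\exp(5cm^2+o(m^2))$ different matrices. Given the factor values, the entries of $\mathbf T$ are independent, so each matrix has probability at most $(1-p_0)^{m^2}$. Any $c>0$ with $5c<-\ln(1-p_0)$ proves the claim.

*Part (ii).* We may assume that $\gamma<1/2$. Rubinstein (2018) proves the following under SETH, and his reduction also applies to randomized algorithms. There are $\varepsilon,c>0$, depending on $\gamma$, such that the smallest Hamming distance $d^*$ between two sets $\{x_1,\dots,x_m\}$ and $\{y_1,\dots,y_m\}$ in $\{-1,1\}^r$, with $r=\lceil c\ln m\rceil$, cannot be approximated within a factor $1+\varepsilon$ in time $O(m^{2-\gamma/2})$. We show that the algorithm in (ii) would give such an approximation.

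Choose $c_1>0$ so small that a Hamming ball of radius $c_1\ln m$ has $O(\sqrt m)$ points. Look up the ball around each $x_i$ in a sorted list of the $y_k$. In time $m^{3/2}(\log m)^{O(1)}$, this either finds $d^*$ or shows that $d^*>c_1\ln m$.

In the second case, for each integer $t\in(c_1\ln m,\,r]$, form the portfolio and factor values
$$\mathbf a_k=\sqrt{\rho/r}\;y_k^\top,\qquad z_i=c_2x_i,\qquad w_k=c_2\sqrt{\rho/r}\,\big(r-(2+\varepsilon)t\big).$$
If $d_{ik}$ is the Hamming distance between $x_i$ and $y_k$, then
$$\mathbf a_kz_i-w_k=c_2\sqrt{\rho/r}\,\big((2+\varepsilon)t-2d_{ik}\big).$$
For a large enough constant $c_2$, this is at least $4\sqrt{\ln m}$ when $d_{ik}\le t$, and at most $-4\sqrt{\ln m}$ when $d_{ik}\ge(1+\varepsilon)t$. Rounding the data toward zero to $O(\log m)$ bits leaves margins of $3\sqrt{\ln m}$. Since $b_k\le1$, the conditional default probability is at least $1-m^{-4}$ in the first case and at most $m^{-4}$ in the second. Also $\|z_i\|^2\le c_2^2r$, so the input is admissible for a suitable $C_\gamma$.

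Run the supposed algorithm $O(\log m)$ times independently. Accept $t$ if, for some $i$, a majority of the runs return $Y_i\ge1$.

- If $d^*\le t$, some $i$ has $P(Y_i\ge1)\ge3/4-m^{-4}$ in each run.
- If $d^*\ge(1+\varepsilon)t$, every $i$ has $P(Y_i\ge1)\le1/4+m^{-3}$ in each run.

By Hoeffding's inequality and a union bound, with probability tending to 1 every $t$ of the first kind is accepted and every $t$ of the second kind is rejected. The least accepted $t$ then satisfies $t\le d^*<(1+\varepsilon)t$. The total time is $m^{2-\gamma}(\log m)^{O(1)}$, which contradicts Rubinstein's bound. $\square$
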